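# Adaptive Sub-sampling and the Memory of Fast–Slow Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $N$ observations, taken with time step $\Delta$, of the slow variable of a fully coupled fast–slow diffusion whose hidden fast variable relaxes in time $\varepsilon^2$. For every $k\ge1$ we determine the asymptotic total variation distance between the law of the whole sample and the set of *all* Markov chains of order $k$. It equals $2\Phi(\Lambda_k/2)-1$, where $\Phi$ is the normal distribution function and $\Lambda_k^2=I_kN(\varepsilon^2/\Delta)^{2k}$. The constant $I_k$ is explicit and is assumed positive, as it always is for reversible fast dynamics. This gives the exact amount of memory that a reduced model needs if no test is to reject it, and shows that each additional lag gains one factor $\varepsilon^2/\Delta$. We also determine the distance between the sample and the homogenized diffusion. For the additive triad, under power law schemes, the sample is indistinguishable from an Ornstein–Uhlenbeck sample if and only if $N\varepsilon^4/\Delta^2\to0$.

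## 1 Introduction

A reduced stochastic model replaces the slow variables of a large system by a process with little or no memory. It may be a stochastic differential equation (SDE), as in stochastic mode reduction [16], a Markov chain at a fixed lag time, as in molecular kinetics [18], or a time series model which keeps a few past values [9]. The slow variables themselves have differentiable paths and are not Markov, so Markov models fail on short time scales [10]. The usual remedy is to sub-sample.

Azencott, Beri and Timofeyev [4] determined how the number $N$ of observations and the time step $\Delta$ should depend on the scale parameter, for two estimators applied to a smoothed Ornstein–Uhlenbeck (OU) process. On the evidence of simulations of the additive triad, they suggested that their rates hold far more widely. They also asked for tests which decide from the data whether a given $\Delta$ is adequate. Sub-sampling conditions for other models and estimators are found in [20,19,3,5], and a data-driven choice of $\Delta$ in [15].

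Each of these works concerns particular statistics. Behind them lies a question about all statistics at once. *For which $N$ and $\Delta$ is there a reduced model that no test can tell from the data, and how much memory must it have?*

We answer this question for nonlinear, fully coupled fast–slow diffusions with fast time scale $\varepsilon^2$, under the conditions
$$\varepsilon\to0,\qquad \Delta\to0,\qquad \Delta/\varepsilon^2\to\infty,\qquad N\Delta\to\infty .$$
Let $\mathcal D_k$ be the total variation distance from the law of the sample to the set of all Markov chains of order $k$. The competing chains may be time-inhomogeneous and arbitrarily irregular. Put $\Psi(\Lambda)=2\Phi(\Lambda/2)-1$. We prove that, whenever $I_k>0$,
$$\mathcal D_k=\Psi\Big(\sqrt{NI_k}\,(\varepsilon^2/\Delta)^k\Big)+o(1),\qquad I_k=\int|B(x)^k|^2\,\nu(dx).$$
Here $\nu$ is the invariant law of the homogenized diffusion, and the matrix $B(x)$ is the normalized first time moment of the autocovariance of the fast forcing. One matrix thus governs the memory at all lags.

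The homogenized diffusion is one particular chain of order one. It is indistinguishable from the data when $N\varepsilon^2/\Delta\to0$, and this condition is necessary unless a third cumulant vanishes. If that cumulant vanishes, the threshold becomes $N\varepsilon^4/\Delta^2\to0$, after a correction of order $\varepsilon$ in the coefficients. This is the efficiency condition (43) of [4], with $\varepsilon^2$ in place of $\varepsilon$. Under it, every statistical procedure designed for the diffusion can be applied to the data with the same asymptotic risk, for any bounded loss.

The closest earlier result is due to Konakov, Mammen and Woerner [13]. They observe a Markov chain at every $m$-th step and show that its distance to the diffusion limit vanishes if $N/m\to0$, or if $N/m^2\to0$ when third moments vanish. They have no hidden variable, and hence no memory. Wouters and Gottwald [22] derived formal Edgeworth expansions for one increment of a fast–slow system, with the cumulants used below. Total variation rates at a single time are known for the Smoluchowski–Kramers limit [21]. Chen [8] studies the autocovariance error of finite-lag Markov models of linear SDEs.

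For linear systems our exponent can be guessed. The increments are then close to a moving average of order one, whose partial autocorrelations decay geometrically. We show that nonlinearity, coupling and skewness change neither the exponent nor the constant, although skewness has the larger size $\varepsilon/\sqrt\Delta$, and that no Markov chain does better. To our knowledge, the threshold was not known for nonlinear systems even when $k=1$.

The main result is Theorem 1. Sections 2 and 3 describe the systems and the sub-sampling schemes. Sections 4 and 5 expand the transition kernel to all orders in total variation, and Section 6 deduces the asymptotics of the nonlinear filter. The distances to Markov chains and to the diffusion are computed in Sections 7 and 8. Section 9 treats the additive triad.

## 2 Fast–Slow Diffusions

Consider a slow variable $x_t\in\mathbb R^d$ and a fast variable $y_t$, started at a fixed point $(x_0,y_0)$ and solving
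$$dx_t=(\varepsilon^{-1}f+f_1)\,dt,\qquad dy_t=(\varepsilon^{-2}g+\varepsilon^{-1}g_1)\,dt+\varepsilon^{-1}s\,dW_t. \tag{1}$$
The coefficients are evaluated at $(x_t,y_t)$. The semigroup is denoted $S_t$, and its generator is $\mathcal L=\varepsilon^{-2}L_0+\varepsilon^{-1}L_1+L_2$, where
$$L_0=g\cdot\nabla_y+\tfrac12ss^T:\nabla_y^2,\qquad L_1=f\cdot\nabla_x+g_1\cdot\nabla_y,\qquad L_2=f_1\cdot\nabla_x .$$

**(H1)** One of the following holds.

- *Periodic case.* The variable $y$ lies in a torus, and $\mathcal C$ is the space of smooth functions of $(x,y)$ which are bounded with all their derivatives. All coefficients belong to $\mathcal C$, and $ss^T\ge cI$.
- *Gaussian case.* The variable $y$ lies in a Euclidean space, and $\mathcal C$ is the space of polynomials in $y$ with coefficients in $C_b^\infty(\mathbb R^d)$. We have $g=-\Gamma y$, the matrices $\Gamma$ and $s$ are constant, and $\Gamma+\Gamma^T$ and $ss^T$ are positive definite. Also $f,f_1,g_1\in\mathcal C$ and $y\cdot g_1\le C(1+|y|^2)$.

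For frozen $x$, the operator $L_0$ has a unique invariant law $\mu_x$. Write $\langle\psi\rangle(x)=\int\psi(x,y)\mu_x(dy)$, and call $\psi$ *centered* if $\langle\psi\rangle=0$. Let $\mathcal R\psi$ be the centered solution of $-L_0u=\psi-\langle\psi\rangle$, and let $\mathcal R^*$ be the adjoint of $\mathcal R$ in $L^2(\mu_x)$.

Both operators map $\mathcal C$ into itself. In the periodic case this follows from elliptic regularity. In the Gaussian case $L_0$ and its adjoint are OU operators, which preserve the polynomials of degree at most a given integer. Put
$$\chi=\mathcal Rf,\qquad \tilde\chi=\mathcal R^*f,\qquad a=\langle\chi f^T+f\chi^T\rangle,\qquad b=\langle f_1+L_1\chi\rangle .$$

**(H2)** The function $f$ is centered, and $a(x)\ge cI$.

**(H3)** For large $|x|$, we have $b(x)\cdot x\le-c|x|$.

The *homogenized diffusion* $X_t$ has generator $G_0=\frac12a:\nabla^2+b\cdot\nabla$, semigroup $T_t$ and transition density $p_t$. By (H2) and (H3) it has a unique invariant law $\nu$, which has full support.

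A hat on a tensor denotes multiplication by $a^{-1/2}$ in each index, and $|\cdot|$ is the Euclidean norm of the entries. Define the *memory matrix* $B$ and the constants $I_k$ by
$$B_0=\langle\chi\tilde\chi^T\rangle=\int_0^\infty t\,\langle(e^{tL_0}f)f^T\rangle\,dt,\qquad B=a^{-1/2}B_0a^{-1/2},\qquad I_k=\int|B^k|^2d\nu. \tag{2}$$
If $L_0$ is reversible at some $x$, then $\tilde\chi=\chi$ and $B$ is positive definite there, so that $I_k>0$ for all $k$. With $f_v=v\cdot f$, define symmetric tensors $\kappa_3(x)$ and $\kappa_4(x)$ by
$$\kappa_3:v^{\otimes3}=6\langle f_v\mathcal Rf_v\mathcal Rf_v\rangle,\qquad 
\kappa_4:v^{\otimes4}=24\big(\langle f_v\mathcal Rf_v\mathcal Rf_v\mathcal Rf_v\rangle-\langle f_v\mathcal Rf_v\rangle\langle f_v\mathcal R^2f_v\rangle\big). \tag{3}$$
Each $\mathcal R$ acts on everything to its right inside the bracket.

A family of systems is *bounded* if (H1) and (H2) hold with common constants, common bounds on each derivative and, in the Gaussian case, common $\Gamma$, $s$ and degree bounds. All constants below are uniform over bounded families.

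Let $V=1+|y|^{2j}$ for an integer $j\geq 1$, with the convention $|y|=0$ in the periodic case. For small $\varepsilon$, (H1) gives $\mathcal LV\le\varepsilon^{-2}(C-cV)$, and hence
$$S_tV\le e^{-ct/\varepsilon^2}V+C. \tag{4}$$

## 3 Adaptive Sub-sampling and Markov Models

Put
$$\theta=\varepsilon/\sqrt\Delta,\qquad U_n=x_{n\Delta}/\sqrt\Delta,\qquad \mathcal U_n=\sigma(U_0,\dots,U_n).$$
Let $\mathbf P$ be the law of $(U_0,\dots,U_N)$, and let $\mathbf P_n$ be the conditional law of $U_{n+1}$ given $\mathcal U_n$. A competing law $\mathbf Q$ has the same deterministic $U_0$ and is specified by kernels $\mathbf Q_n$. We write $\|\cdot\|$ for the total variation norm of a signed measure, and $d_{TV}(\mathbf P,\mathbf Q)=\frac12\|\mathbf P-\mathbf Q\|$.

**Definition 1** An *adaptive sub-sampling scheme* is a choice of $\Delta(\varepsilon)$ and $N(\varepsilon)$ such that $\Delta\to0$, $\theta\to0$ and $N\Delta\to\infty$ as $\varepsilon\to0$. □

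**Definition 2** A law $\mathbf Q$ is *Markov of order $k$* if each $\mathbf Q_n$ depends on the past only through the last $k$ values $U_{n-k+1},\dots,U_n$. We denote by $\mathcal D_k$ the infimum of $d_{TV}(\mathbf P,\mathbf Q)$ over all such laws. □

The rescaled process $(x_{t\Delta}/\sqrt\Delta,\,y_{t\Delta})$ solves a system of the form (1) with $\theta$ in place of $\varepsilon$. Its coefficients are $f,\sqrt\Delta f_1,g,\sqrt\Delta g_1,s$, evaluated at $(\sqrt\Delta x,y)$. For $\Delta\le1$ these systems form a bounded family. Along a scheme they are also *flat*, by which we mean that
$$f_1,\ g_1,\ \nabla_xf,\ \nabla_xg,\ \nabla_xs\ \longrightarrow\ 0\quad\text{in }\mathcal C. \tag{5}$$
Unless the original units are mentioned, all operators in the proofs refer to the rescaled system, which is observed at integer times.

We compare laws through their kernels. Square roots of measures are regarded as elements of $L^2$ of any dominating measure. Set
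$$h_n=\big\|\sqrt{\mathbf P_n}-\sqrt{\mathbf Q_n}\big\|_2^2,\qquad h=\sum_{n<N}h_n .$$
The next facts belong to the theory of Hellinger processes [12]. We prove the versions that we need. Expectations and convergence in probability refer to $\mathbf P$.

**Proposition 1 (Comparison of Kernels)**

(i) *We have $d_{TV}(\mathbf P,\mathbf Q)\le7\sqrt{Eh}$.*

(ii) *For every event $A$ and every $c>0$,*
$$1-d_{TV}(\mathbf P,\mathbf Q)\le\mathbf Q(A)+\mathbf P(A^c,\,h<c)+e^{-c/2}.$$

(iii) *Suppose that $\sqrt{\mathbf P_n}-\sqrt{\mathbf Q_n}=\frac12v_n\sqrt{\mathbf P_n}+r_n$ along a sequence of pairs of laws. If $\sum\|r_n\|_2^2\to0$, $\sum\mathbf P_nv_n^4\to0$ and $\sum\mathbf P_nv_n^2\to\Lambda^2<\infty$ in probability, then $d_{TV}(\mathbf P,\mathbf Q)\to\Psi(\Lambda)$.*

*Proof.* Let $(1+\omega_n)^2$, with $\omega_n\ge-1$, be the density of the absolutely continuous part of $\mathbf Q_n$ with respect to $\mathbf P_n$. Put $Z=\prod(1+\omega_n)^2$. Then
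$$d_{TV}(\mathbf P,\mathbf Q)=E(1-Z)_+,\qquad\mathbf P_n\omega_n=-h_n/2,\qquad\mathbf P_n\omega_n^2\le h_n .$$

If all $\omega_n\ge-\frac12$, we use $\log(1+\omega)\ge\omega-\omega^2$. Otherwise $4\sum\omega_n^2\ge1$. In both cases $(1-Z)_+\le2|\sum\omega_n|+4\sum\omega_n^2$. The expectation of the right side is at most $2\sqrt{Eh}+5Eh$, which gives (i).

Since $(1-h_n/2)e^{h_n/2}\le1$, we have $E[\sqrt Z\,e^{h/2}]\le1$. Bound $\min(1,Z)$ by $Z$ on $A$, by $\sqrt Z$ on $\{h\ge c\}$, and by $1$ elsewhere. This gives (ii).

In (iii) we have $\mathbf P_n(\omega_n+v_n/2)^2\le\|r_n\|_2^2$. Hence $h$ and $\sum\mathbf P_n\omega_n^2$ tend to $\Lambda^2/4$, $\max h_n\to0$, and the $\omega_n$ satisfy the conditional Lindeberg condition. By the martingale central limit theorem, $\log Z=2\sum\omega_n-\sum\omega_n^2+o_P(1)$ converges in law to $\mathbf N(-\Lambda^2/2,\Lambda^2)$. Therefore $E(1-Z)_+\to\Psi(\Lambda)$. □

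## 4 Correctors and Weights

We start with a two-sided form of the classical Chapman–Enskog expansion. The letter $u$ denotes a function of $x$ alone.

**Proposition 2 (Correctors)** *There are formal series $K=\sum\theta^jK_j$, $G=\sum\theta^jG_j$ and $M=\sum\theta^jM_j$ such that*
$$\mathcal LK=KG,\qquad M\mathcal L=GM,\qquad MK=I. \tag{6}$$
*Their terms have the following form.*

- *$K_j$ is a differential operator in $x$ of order at most $j$, with coefficients in $\mathcal C$. We have $K_0=I$ and $K_1=\chi\cdot\nabla$. For $j\ge1$ the coefficients are centered and $K_j1=0$.*
- *$G_j$ is a differential operator of order at most $j+2$, with coefficients in $C_b^\infty(\mathbb R^d)$ and $G_j1=0$. The term $G_0$ is the homogenized generator.*
- *$M_j\phi=\sum_{|\alpha|\le j}\partial^\alpha\langle m_{j\alpha}\phi\rangle$ with $m_{j\alpha}\in\mathcal C$. We have $M_0\phi=\langle\phi\rangle$ and $M_1u=0$.*

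*Up to terms of lower order, whose coefficients tend to zero under (5),*
$$G_1=\tfrac16\kappa_3:\nabla^3,\quad G_2=\tfrac1{24}\kappa_4:\nabla^4,\quad M_1(u\chi)=B_0\nabla u,\quad M_2u=-B_0:\nabla^2u. \tag{7}$$

*Proof.* Since $\langle L_1u\rangle=0$, we may set $K_1=\mathcal RL_1K_0$. For $j\ge0$ define
$$G_j=\langle L_1K_{j+1}+L_2K_j\rangle,\qquad K_{j+2}=\mathcal R\Big(L_1K_{j+1}+L_2K_j-\sum_{i=1}^jK_iG_{j-i}\Big). \tag{8}$$
Then $L_0K_{j+2}+L_1K_{j+1}+L_2K_j=\sum_{i=0}^jK_iG_{j-i}$, which is $\mathcal LK=KG$.

Now take adjoints with respect to $dx\,\mu_x(dy)$. The operators $L_1^*$ and $L_2^*$ have order one and coefficients in $\mathcal C$, and $\langle L_1^*u\rangle=0$. So the same recursion applies to $\mathcal L^*$. Transposing the result gives $M'\mathcal L=G'M'$, where the $M_j'$ have the stated form and
$$M_1'\phi=\nabla\cdot\langle\tilde\chi\phi\rangle+\langle(\mathcal R^*L_1^*1)\phi\rangle .$$
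The series $M'K=I+O(\theta^2)$ is invertible, and its $j$-th term has order at most $j$. It satisfies $G'(M'K)=M'\mathcal LK=(M'K)G$. Hence $M=(M'K)^{-1}M'$ satisfies (6), with $M_1=M_1'$ and $M_2u=-M_1K_1u$.

The principal parts are obtained by replacing $L_1$ with $f\cdot\nabla_x$, dropping $L_2$, and treating all coefficients as constant in $x$. This gives (7). Every other term contains $f_1$, $g_1$ or an $x$-derivative of a coefficient, and tends to zero under (5). □

**Proposition 3 (Time Averages)** *Along every scheme, $N^{-1}\sum_{n<N}\phi(x_{n\Delta})\to\int\phi\,d\nu$ in probability, for each bounded Lipschitz function $\phi$.*

*Proof.* We use the original units. Let $\nu_\varepsilon$ be the normalized occupation measure of $x_t$ on $[0,N\Delta]$, and let $u$ have bounded derivatives of all positive orders. Itô's formula for $u+\varepsilon K_1u+\varepsilon^2K_2u$, together with (4), gives
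$$\nu_\varepsilon(G_0u)=\frac{u(x_{N\Delta})-u(x_0)}{N\Delta}+o(1)\quad\text{in }L^1 .$$
Take $u=R\,u_0(|x|/R)$, where $u_0$ is smooth and nondecreasing, vanishes on $[0,1]$, and has slope one on $[2,\infty)$. For large $R$, (H3) gives $G_0u\le-c1_{|x|\ge2R}+C/R$. As $u\ge0$, we get $\limsup E\nu_\varepsilon(|x|\ge2R)\le C/R$.

The random measures $\nu_\varepsilon$ are therefore tight, and every limit annihilates $G_0C_c^\infty$. Such a probability measure is invariant [11, Theorem 4.9.17], so it equals $\nu$. Finally, Itô's formula for $x+\varepsilon\chi$ shows that $x_t-x_{n\Delta}$ is $O(\sqrt\Delta)$ in every $L^q$ when $0\le t-n\Delta\le\Delta$. □

Hypothesis (H3) enters the proofs only through this proposition, applied to functions of $a,B,\kappa_3,\kappa_4$. Everything else uses only that the rescaled systems are bounded and flat, that $\theta\to0$, and that $N\to\infty$.

**Lemma 1** *Let $D_0,\dots,D_l$ be differential operators with coefficients in $C_b^\infty(\mathbb R^d)$, whose orders add up to $n$. Let $s_1+\dots+s_l=t\le1$ and $\mathcal K=D_0T_{s_1}D_1\cdots T_{s_l}D_l$. Then there is a weight $H$ such that, for all $q<\infty$,*
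$$\mathcal Ku(x)=\int u(x')H(x,x')p_t(x,x')\,dx',\qquad\sup_x\|H(x,\cdot)\|_{L^q(p_t(x,\cdot))}\le C_qt^{-n/2}.$$
*Suppose that $t=1$ and that $b$, $\nabla a$ and the gradients of the coefficients of the $D_i$ tend to zero uniformly. Then $p_1(x,\cdot)-\mathbf N(x,a(x))\to0$ in variation, uniformly in $x$. Moreover $H-H^0\to0$ in the norms above, where $H^0(x,\cdot)$ is the weight obtained by freezing all coefficients at $x$ and setting $b=0$.*

*Proof.* We follow the device of [6]. Differentiating the stochastic flow of $X$ gives
$$\mathcal Ku(x)=\sum_{|\alpha|\le n}E[\partial^\alpha u(X^x_t)F_\alpha].$$
The $F_\alpha$ are polynomials in derivatives of the coefficients and of the flow, and all their Malliavin–Sobolev norms are bounded. For a uniformly elliptic SDE with $C_b^\infty$ coefficients, integration by parts [14] gives $E[\partial^\alpha u(X_t^x)F]=E[u(X_t^x)H_\alpha]$, where $\|H_\alpha\|_q$ is at most $C_qt^{-|\alpha|/2}$ times a Malliavin–Sobolev norm of $F$. Conditioning on $X_t^x$ proves the first assertion.

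For the rest, take any sequence of base points and translate them to $0$. Pass to a subsequence along which the coefficients converge to constants, locally with all derivatives. By the flow representation, $\mathcal Ku(0)$ converges to its frozen value for $u\in C_c^\infty$. The densities $Hp_1$ are tight, and they are bounded in $W^{1,1}$ by the first assertion applied to $\mathcal K\partial_i$. So they converge in $L^1$, and so does $p_1$. Hence $H-H^0\to0$ in $p_1$-probability, and the moment bounds finish the proof. □

We write $p=p_1$, and $H[\mathcal K]$ for the weight at $t=1$. With $\zeta=a(x)^{-1/2}(x'-x)$, the frozen weight of an operator $\sigma:\nabla^jT_1$ is $\hat\sigma:\mathrm{He}_j(\zeta)$, where $\mathrm{He}_j$ is the $j$-th Hermite tensor. For symmetric $\sigma$ its Gaussian variance is $j!\,|\hat\sigma|^2$.

Let $T_t^{(j)}$ be the coefficient of $\theta^j$ in the Duhamel series of $e^{tG}$. Thus $T^{(0)}_t=T_t$, and for $j\geq 1$,
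$$T^{(j)}_t=\sum_{l\ge1}\ \sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}\ \int_{s_0+\dots+s_l=t}T_{s_0}G_{j_1}T_{s_1}\cdots G_{j_l}T_{s_l}.$$
Each integrand has order at most $j+2l$, and the simplex has volume $O(t^l)$. By Lemma 1,
$$\partial^\alpha T_t^{(j)}\partial^\beta\ \text{ has a weight of size }\ t^{-(j+|\alpha|+|\beta|)/2}. \tag{9}$$

## 5 Expansion of the Transition Kernel

Let $A_t^{(n)}=\sum_{i+j+l=n}K_iT_t^{(j)}M_l$ be the coefficient of $\theta^n$ in $Ke^{tG}M$. For signed kernels on the space of $z=(x,y)$ we use the submultiplicative norm
$$\|A\|_V=\sup_zV(z)^{-1}\int V(z')\,|A|(z,dz').$$
As in the compactness method of Avellaneda and Lin [2], we start from a qualitative estimate at one scale and iterate it. That estimate is proved in the Appendix.

**Lemma 2** *Fix $V$ and $\delta>0$. For every sufficiently large $t_*$ there is $\theta_0>0$ such that $\|S_t-T_tM_0\|_V\le\delta$ whenever $\theta\le\theta_0$ and $t_*\theta^2\le t\le2t_*\theta^2$.*

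**Proposition 4 (Edgeworth Expansion in Total Variation)** *For every $r\ge1$, every $V$ of sufficiently high degree, and all small $\theta$,*
$$\Big\|S_1-\sum_{n<r}\theta^nA_1^{(n)}\Big\|_V\le C\theta^r .$$

*Proof.* Put $A_t=\sum_{n\le r+1}\theta^nA_t^{(n)}$, and let $\theta^2\le t\le\frac12$. By (9), $\|A_t^{(n)}\|_V\le Ct^{-n/2}$. We first show that
$$\|A_tA_t-A_{2t}\|_V+\|S_tA_t-A_{2t}\|_V+\|A_tS_t-A_{2t}\|_V\le C_1(\theta/\sqrt t)^r. \tag{10}$$

Since $MK=I$, the terms of $A_tA_t$ of degree at most $r+1$ in $\theta$ add up to $A_{2t}$. This bounds the first norm.

By (6), $\partial_tA^{(n)}_t=L_0A_t^{(n+2)}+L_1A_t^{(n+1)}+L_2A_t^{(n)}$, where terms of negative index vanish. Hence
$$E_t:=\partial_tA_t-\mathcal LA_t=\theta^rL_0A_t^{(r+2)}+\theta^{r+1}\big(L_0A_t^{(r+3)}+L_1A_t^{(r+2)}\big).$$
The operator $E_t':=\partial_tA_t-A_t\mathcal L$ is given by the same formula with $L_0$ and $L_1$ on the right. By integration by parts, $M_lL_0$ has the form of $M_l$, and $M_lL_1$ has the form of $M_{l+1}$. So (9) shows that $E_t$ and $E_t'$ are kernels of norm at most $Ct^{-1}(\theta/\sqrt t)^r$.

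The other two bounds in (10) now follow from (4) and from the identities
$$A_{2t}-S_tA_t=\int_0^tS_{t-s}E_{t+s}\,ds,\qquad A_{2t}-A_tS_t=\int_0^tE'_{t+s}S_{t-s}\,ds .$$
It suffices to check these on $\phi\in C_c^\infty$. The first is Itô's formula. In the periodic case the second follows by differentiating $A_{t+s}S_{t-s}\phi$ in $s$.

In the Gaussian case, do the same with the semigroup $S^R$ generated by $\varrho(y/R)^2\mathcal L$, where $\varrho$ is a smooth cut-off equal to one on the unit ball. This semigroup preserves $C_b^\infty$. There is an extra term $A_{t+s}(1-\varrho(y/R)^2)\mathcal LS^R_{t-s}\phi$. After integration by parts in the $M_l$, it is bounded by a multiple of $\|\phi\|_\infty$ times a Gaussian moment over $\{|y|\ge R\}$. It therefore vanishes as $R\to\infty$, while $S^R\phi\to S\phi$ boundedly. This proves (10).

Let $e(t)=\|S_t-A_t\|_V$. Expanding $(S_t-A_t)^2$ and using (10), we obtain
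$$e(2t)\le e(t)^2+C_1(\theta/\sqrt t)^r .$$
Set $\delta=2^{-1-r/2}$. Choose a large $t_*$ with $C_1t_*^{-r/2}\le\delta^2$, and a time $t_0=2^{-J}$ in $[t_*\theta^2,2t_*\theta^2]$. Since $\|A_{t_0}-T_{t_0}M_0\|_V\le Ct_*^{-1/2}$, Lemma 2 gives $e(t_0)\le\delta$ for small $\theta$.

If $e(2^jt_0)\le\delta2^{-jr/2}$, then
$$e(2^{j+1}t_0)\le2\delta^22^{-jr/2}=\delta2^{-(j+1)r/2}.$$
By induction $e(1)\le t_0^{r/2}\le C\theta^r$. The terms of $A_1$ with $n=r$ and $n=r+1$ are also $O(\theta^r)$. □

## 6 Asymptotics of the Filter

From now on, a random quantity is $O(\theta^j)$ if, for every $q$, its $L^q$ norm is at most $C_q\theta^j$ for small $\theta$, uniformly in $n$. The symbol $o(\theta^j)$ has the analogous meaning, and is used only along a scheme. For a random function of the next observation $x'$, the $L^q$ norm is also taken over $p(U_n,x')dx'$. For a square root of a measure, the symbols refer to its $L^2$ norm.

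We replace every weight $H$ by $H1_{|H|\le1/\theta}$. This changes $Hp$ in $L^1$ by less than any power of $\theta$. Proposition 4 with $r=q$ then shows that $H(U_{n-1},U_n)=O(1)$. Put
$$\zeta_n=a(U_{n-1})^{-1/2}(U_n-U_{n-1}).$$
Itô's formula for $x+\theta\chi$ gives $\zeta_n=O(1)$. Lemma 1, Proposition 4 with $r=1$, and flatness yield the following facts along a scheme.

**(F1)** For fixed $l$, the conditional law of the next $l$ increments given $\mathcal U_n$ is within $o(1)$ of $\mathbf N(0,a(U_n))^{\otimes l}$ in variation. Over these steps, $a$ and $B$ change by $o(1)$.

**(F2)** Each weight formed from the operators in (7) satisfies $(H-H^0)(U_{n-1},U_n)=o(1)$.

**(F3)** If $v$ is a polynomial in $\zeta$ with $\mathcal U_n$-measurable $O(1)$ coefficients, then $v\sqrt{p(U_n,\cdot)}=v\sqrt{\mathbf P_n}+o(1)$.

In each case convergence in probability is immediate, and the moment bounds extend it to every $L^q$.

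For $\psi\in\mathcal C$, let $\pi_n\psi=E[\psi(U_n,y_{n\Delta})\mid\mathcal U_n]$. By (4), $\pi_n\psi=O(1)$. For $n\ge k$ define
$$\tau_{n,k}=(-1)^{k-1}B(U_{n-k})^k\,\zeta_{n-k+1}. \tag{11}$$
The increment $\zeta_{n-k+1}$ is the most recent one which a chain of order $k$ cannot see.

**Proposition 5 (Memory of the Filter)** *Let $\psi\in\mathcal C$ be centered, and let $k\ge1$. There is a function $F_k^\psi$, independent of $n$, such that for $n\ge k$*
$$\pi_n\psi=F_k^\psi(U_{n-k+1},\dots,U_n)+\theta^{2k-1}\Xi^\psi_{n,k},\qquad\Xi^\psi_{n,k}=O(1). \tag{12}$$
*One can take $F_1^\psi=0$. Along a scheme, $a(U_n)^{-1/2}\Xi^\chi_{n,k}=\tau_{n,k}+o(1)$.*

*Proof.* Fix $r$, and first let $\psi\in\mathcal C$ be arbitrary. Apply Proposition 4 to the functions $u(x)\psi(x,y)$ with $|u|\le1$, and condition on $\mathcal U_{n-1}$. As measures in $x'=U_n$,
$$\|(\pi_n\psi)\,\mathbf P_{n-1}-\rho_\psi\,p(U_{n-1},\cdot)\|\le C\theta^r\pi_{n-1}V. \tag{13}$$
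Here $\rho_\psi$ is the sum of the terms
$$\theta^{i+j+l}\,(\pi_{n-1}w)\ H\big[u\mapsto\partial^\alpha T_1^{(j)}M_l(u\psi)\big],\qquad i+j+l<r,$$
where $w\partial^\alpha$ runs over the terms of $K_i$.

Because the weights are truncated, $\sup|\rho_\psi|\le C\pi_{n-1}V$. Use (13), for $\psi$ and for the constant $1$, in the identity
$$(\rho_1\pi_n\psi-\rho_\psi)\mathbf P_{n-1}=\rho_1\big((\pi_n\psi)\mathbf P_{n-1}-\rho_\psi p\big)-\rho_\psi\big(\mathbf P_{n-1}-\rho_1p\big).$$
Then multiply by $\sum_{i<r}(1-\rho_1)^i$, and use $\rho_1=1+O(\theta)$. We obtain
$$E\Big|\pi_n\psi-\rho_\psi\sum_{i<r}(1-\rho_1)^i\Big|\le C\theta^r .$$
This expansion holds in every $L^q$. To see it, apply it with $2qr$ in place of $r$, use $E|Y|^q\le(E|Y|)^{1/2}(E|Y|^{2q-1})^{1/2}$, and discard the terms of degree at least $r$ in $\theta$.

Now let $\psi$ be centered, so that $M_0(u\psi)=0$. Let $\mathcal Ku=T_1M_1(u\psi)$. Collecting powers of $\theta$ gives, for every $r$,
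$$\pi_n\psi=\theta H_1+\theta^2\big(H_2\cdot\pi_{n-1}\chi+H_3\big)+\theta^3\Pi+O(\theta^r), \tag{14}$$
where
$$H_1=H[\mathcal K],\qquad H_2=H[\nabla\mathcal K]-H[\mathcal K]\,H[\nabla T_1].$$
The term $\Pi$ is a polynomial in $\theta$ and in finitely many variables $\pi_{n-1}w$ with $w$ centered. Its coefficients, and $H_3$, are $O(1)$ functions of $(U_{n-1},U_n)$. The essential feature of (14) is that the previous filter first appears at order $\theta^2$.

For $k=1$, (14) gives (12) with $\Xi^\psi_{n,1}=H_1+O(\theta)$. Suppose that (12) holds at level $k$ for all centered functions. Substitute it, at time $n-1$, into (14) with $r=2k+2$. The functions $F_k^w$ produce a function of $U_{n-k},\dots,U_n$. The remainders contribute
$$\theta^{2k+1}H_2\cdot\Xi^\chi_{n-1,k}+O(\theta^{2k+2}).$$
This is (12) at level $k+1$.

Finally take the vector $\psi=\chi$. By (7) and (F2),
$$H_1=a^{1/2}B\zeta_n+o(1),\qquad 
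H_2=a^{1/2}B\big(\mathrm{He}_2(\zeta_n)-\zeta_n\zeta_n^T\big)a^{-1/2}+o(1)=-a^{1/2}Ba^{-1/2}+o(1).$$
Since $\Xi^\chi_{n,k+1}=H_2\Xi^\chi_{n-1,k}+O(\theta)$, the last assertion follows by induction. □

**Proposition 6 (Asymptotics of the Predictive Law)** *Fix $k\ge1$. For $n\ge k$,*
$$\sqrt{\mathbf P_n}=\big(\varphi_n+\tfrac12\theta^{2k}v_n\big)\sqrt{p(U_n,\cdot)}+O(\theta^{2k+1}),\qquad v_n=\Xi^\chi_{n,k}\cdot H[\nabla T_1]. \tag{15}$$
*Here $\varphi_n=1+O(\theta)$ is a fixed function of $(U_{n-k+1},\dots,U_n,x')$. Along a scheme, $v_n=\tau_{n,k}\cdot\zeta+o(1)$.*

*Proof.* Let $\mathsf s_r$ be the Taylor polynomial of degree $r-1$ of the square root at $1$. For all real $\rho$ we have $|\sqrt{\rho_+}-\mathsf s_r(\rho)|\le C|\rho-1|^r$. The squared $L^2$ distance between the square roots of two measures is at most their distance in variation norm. So (13), one step later and with $\psi=1$, gives
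$$\sqrt{\mathbf P_n}=\mathsf s_r(\rho_1)\sqrt p+O(\theta^{r/2}). \tag{16}$$
Since $M_1u=0$,
$$\mathsf s_r(\rho_1)=1+\tfrac12\theta\big(\pi_n\chi\cdot H[\nabla T_1]+H[T_1^{(1)}]\big)+\theta^2\Pi',$$
where $\Pi'$ is a polynomial of the same kind as $\Pi$, in the variables $\pi_nw$. Take $r=4k+2$ and substitute (12). This gives (15). The last assertion holds because the frozen weight of $\nabla T_1$ is $a^{-1/2}\zeta$. □

## 7 Distance to the Markov Chains of Order $k$

We can now prove the main result.

**Theorem 1 (Memory of Sub-sampled Data)** *Assume (H1) and (H2), and fix $k\ge1$. There are $C$ and $\theta_0>0$ such that, for all $N$ and all $\Delta\le1$ with $\varepsilon/\sqrt\Delta\le\theta_0$,*
$$\mathcal D_k\le C\sqrt N\,(\varepsilon^2/\Delta)^k. \tag{17}$$
*If moreover (H3) holds and $I_k>0$, then along every adaptive sub-sampling scheme*
$$\mathcal D_k=\Psi\Big(\sqrt{NI_k}\,(\varepsilon^2/\Delta)^k\Big)+o(1). \tag{18}$$

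*Proof.* Write $\tau_n=\tau_{n,k}$ and $\lambda_\varepsilon=\sqrt N\theta^{2k}$. For (18) we may pass to a subsequence along which $\lambda_\varepsilon\to\lambda\in[0,\infty]$.

**Upper bound.** For $n<k$ put $\mathbf Q_n=\mathbf P_n$. For $n\ge k$ let $\mathbf Q_n$ be proportional to $\varphi_n^2\,p(U_n,\cdot)$, or equal to $p(U_n,\cdot)$ if this measure vanishes. The law $\mathbf Q$ is Markov of order $k$, and it is time-homogeneous from step $k$ on.

Since $\varphi_n=1+O(\theta)$ in every $L^q$, its negative part is smaller than any power of $\theta$. So is $\int v_np$, because $\nabla T_11=0$. Taking norms in (15) therefore gives $\|\varphi_n\sqrt p\|_2=1+O(\theta^{2k+1})$, and
$$\sqrt{\mathbf P_n}-\sqrt{\mathbf Q_n}=\tfrac12\theta^{2k}v_n\sqrt p+O(\theta^{2k+1}).$$
Proposition 1(i) now proves (17).

Along a scheme, (F3) shows that the right side equals $\frac12\theta^{2k}(\tau_n\cdot\zeta)\sqrt{\mathbf P_n}+o(\theta^{2k})$. By (F1),
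$$E\big[|\tau_n|^2\mid\mathcal U_{n-k}\big]=|B(U_{n-k})^k|^2+o(1).$$
The differences between $|\tau_n|^2$ and these conditional means are martingale differences bounded in $L^2$. So Proposition 3 gives
$$N^{-1}\sum|\tau_n|^2\to I_k\quad\text{in probability}. \tag{19}$$
If $\lambda<\infty$, Proposition 1(iii) yields $d_{TV}(\mathbf P,\mathbf Q)\to\Psi(\lambda\sqrt{I_k})$. If $\lambda=\infty$, the upper bound in (18) is trivial.

**Lower bound.** Assume $\lambda>0$, and let $\mathbf Q$ be any sequence of Markov laws of order $k$. We correlate the next increment with the part of $\tau_n$ that cannot be predicted from the last $k$ observations.

*Step 1: the test statistic.* Let $\beta$ clip each coordinate to $[-R,R]$, with $R$ fixed. For a standard normal variable $\mathcal Z$, put $c_1=E[\mathcal Z\beta(\mathcal Z)]$ and $c_2=E[\beta(\mathcal Z)^2]$. Let $m=n-k+1$, and define $\tau_n'$ by (11) with $\beta(\zeta_m)$ in place of $\zeta_m$. For an integer $l\geq 1$ and $n\ge k+l$, set
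$$\mathcal V_n=\sigma(U_0,\dots,U_{m-l};\,U_m,\dots,U_n),\qquad e_n=\tau_n'-E[\tau_n'\mid\mathcal V_n].$$
We choose versions of the $e_n$ which are uniformly bounded everywhere.

We claim that, for fixed $l$,
$$E\big|E[\tau_n'\mid\mathcal V_n]\big|\le Cl^{-1/2}+o(1).$$
The left side is the supremum of $E[\tau'_n\cdot Y]$ over $\mathcal V_n$-measurable vectors with $|Y|\le1$. It is therefore stable under changes of law that are small in variation. By (F1), we may freeze $a$ and $B$ at $U_{m-l}$ and suppose that the later increments are i.i.d. Gaussian. Then $\mathcal V_n$ reveals only the sum of the $l$ increments ending at time $m$. By exchangeability, $\beta(\zeta_m)$ has the same conditional mean as the average of $\beta$ over these $l$ increments. This average is $O(l^{-1/2})$ in $L^2$, which proves the claim.

Now let $l\to\infty$ so slowly that $e_n=\tau'_n+o(1)$ and $l^3=o(N)$. All sums below run over $k+l\le n<N$. As for (19),
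$$N^{-1}\sum e_n\cdot\tau_n\to c_1I_k,\qquad N^{-1}\sum|e_n|^2\to c_2I_k. \tag{20}$$
Define
$$\sigma_n=N^{-1/2}e_n\cdot\beta(\zeta_{n+1}),\qquad \Sigma^P=\sum(\sigma_n-\mathbf P_n\sigma_n),\qquad\Sigma^Q=\sum(\sigma_n-\mathbf Q_n\sigma_n).$$
These sums are terminal values of martingales under $\mathbf P$ and $\mathbf Q$ respectively, with increments bounded by $CN^{-1/2}$. Let $v^P$ and $v^Q$ be their predictable variations. By (F1) and (20), $v^P\to v:=c_2^2I_k$ in $\mathbf P$-probability. Since $\|\mathbf P_n-\mathbf Q_n\|\le2\sqrt{h_n}$,
$$|v^Q-v^P|\le C\sqrt{h/N},\qquad|\Sigma^Q-\Sigma^P|\le C\sqrt h. \tag{21}$$

*Step 2: the shift does not depend on $\mathbf Q$.* Squaring (15) gives
$$(\mathbf P_n-\mathbf Q_n)\beta(\zeta)=\theta^{2k}\big(c_1\tau_n+o(1)\big)+\delta_n,\qquad\delta_n=\int\beta(\zeta)\varphi_n^2\,p-\mathbf Q_n\beta(\zeta). \tag{22}$$
Because $\mathbf Q$ is Markov of order $k$, the vector $\delta_n$ is $\mathcal V_n$-measurable. Fix $c>0$. On the event $\{h<c\}$, (22) shows that $\sum|\delta_n|^2=O_P(\lambda_\varepsilon^2)$.

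We have $\mathcal V_n\subset\mathcal U_n\subset\mathcal V_{n+k+l}$. So, along each residue class modulo $k+l$, the sum of the $e_n\cdot\delta_n$ is a martingale transform under $\mathbf P$ with predictable factors $\delta_n$. Stopping these martingales and using Chebyshev's inequality gives, for all $z_1,z_2>0$,
$$\mathbf P\Big(\Big|\sum e_n\cdot\delta_n\Big|>z_1,\ \sum|\delta_n|^2\le z_2\Big)\le C(k+l)^3z_2/z_1^2 .$$
Hence $N^{-1/2}\sum e_n\cdot\delta_n=o_P(\lambda_\varepsilon)$ on $\{h<c\}$. With (20) and (22), this yields
$$\Sigma^Q-\Sigma^P=\lambda_\varepsilon\big(c_1^2I_k+o_P(1)\big)\quad\text{on }\{h<c\}. \tag{23}$$

*Step 3: conclusion.* If $\lambda=\infty$, then (21) and (23) force $\mathbf P(h<c)\to0$ for every $c$. Proposition 1(ii) with $A=\emptyset$ gives $d_{TV}(\mathbf P,\mathbf Q)\to1$.

If $\lambda<\infty$, put $\mu=\lambda c_1^2I_k$ and
$$A=\{\Sigma^Q>\mu/2,\ |v^Q-v|\le\eta_\varepsilon\},$$
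where $\eta_\varepsilon\to0$ sufficiently slowly. Under $\mathbf P$, the variable $\Sigma^P$ converges in law to $\mathbf N(0,v)$. So (21) and (23) give
$$\limsup\mathbf P(A^c,\,h<c)\le\Phi\big(-\mu/(2\sqrt v)\big).$$

Under $\mathbf Q$, stop the second martingale before its predictable variation exceeds $v+\eta_\varepsilon$. If that variation ends below $v-\eta_\varepsilon$, append independent steps $\pm N^{-1/2}$ until it reaches this level. The terminal value is unchanged on $A$, and the modified martingale converges in law to $\mathbf N(0,v)$. Thus $\limsup\mathbf Q(A)\le\Phi(-\mu/(2\sqrt v))$.

Proposition 1(ii) now gives
$$\liminf d_{TV}(\mathbf P,\mathbf Q)\ge\Psi\big(\lambda\sqrt{I_k}\,c_1^2/c_2\big)-e^{-c/2}.$$
Let $c\to\infty$ and then $R\to\infty$, so that $c_1,c_2\to1$. □

For a record of duration $\mathsf T=N\Delta$, the theorem says that an adequate model with $k$ lags exists exactly when
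$$\Delta\gg\big(\mathsf T\varepsilon^{4k}\big)^{1/(2k+1)} .$$
A model without memory needs $\Delta\gg\mathsf T^{1/3}\varepsilon^{4/3}$, which is much longer than the relaxation time $\varepsilon^2$. For power laws, (18) takes the following form.

**Corollary 1 (Memory under Power Law Schemes)** *Assume (H1)–(H3) and $I_k>0$. Let $\Delta=\varepsilon^\alpha$ and $N=\lfloor\varepsilon^{-\eta}\rfloor$, with $0<\alpha<2$ and $\eta>\alpha$. Put $k_*=\eta/(4-2\alpha)$. Then, as $\varepsilon\to0$,*

1. *$\mathcal D_k\to0$ if $k>k_*$;*
2. *$\mathcal D_k\to\Psi(\sqrt{I_k})$ if $k=k_*$;*
3. *$\mathcal D_k\to1$ if $k<k_*$.*

## 8 Distance to the Homogenized Diffusion

Let $\mathbf X$ be the law of the sample when $x_t$ is replaced by the homogenized diffusion started at $x_0$. If $\kappa_3\equiv0$, then $G_1$ has order at most two. In the original units, $G_0+\varepsilon G_1$ is then the generator of a diffusion for small $\varepsilon$, and we call $\mathbf X'$ the law of its sample. Define
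$$J_1=\frac16\int|\hat\kappa_3|^2d\nu,\qquad J_2=\int\Big(\frac1{24}|\hat\kappa_4|^2+\frac12|B+B^T|^2+|B|^2\Big)d\nu .$$

**Theorem 2 (Validity of the Diffusion Model)** *Assume (H1)–(H3), and consider an adaptive sub-sampling scheme.*

(a) *We have $d_{TV}(\mathbf P,\mathbf X)\le C\sqrt N\theta$. If $\kappa_3\not\equiv0$, then*
$$d_{TV}(\mathbf P,\mathbf X)=\Psi\big(\sqrt{NJ_1}\,\varepsilon/\sqrt\Delta\big)+o(1).$$

(b) *If $\kappa_3\equiv0$, then $d_{TV}(\mathbf P,\mathbf X')\le C(\theta+\sqrt N\theta^2)$. If also $J_2>0$, then*
$$d_{TV}(\mathbf P,\mathbf X')=\Psi\big(\sqrt{NJ_2}\,\varepsilon^2/\Delta\big)+o(1).$$

*Proof.* For $n\ge1$, Proposition 5 gives $\pi_nw=O(\theta)$ for every centered $w$. So the function $\rho_1$ in (16) is
$$\rho_1=1+\theta H[T_1^{(1)}]+\theta^2\big(H[T_1^{(2)}+T_1M_2]+\Xi^\chi_{n,1}\cdot H[\nabla T_1]\big)+O(\theta^3). \tag{24}$$

In case (a), it follows that $\sqrt{\mathbf P_n}-\sqrt{\mathbf X_n}=\frac12\theta v_n\sqrt p+O(\theta^2)$, where by (7)
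$$v_n=H[T_1^{(1)}]=\tfrac16\hat\kappa_3:\mathrm{He}_3(\zeta)+o(1).$$

In case (b), the recursion (8) commutes with the rescaling, so $\mathbf X'_n$ is the kernel of $e^{G_0+\theta G_1}$. Expand $e^{G_0+\vartheta G_1}$ by Taylor's formula in $\vartheta\in[0,\theta]$. Its derivatives are Duhamel integrals, which are bounded on $L^\infty$ by Lemma 1 applied to the generator $G_0+\vartheta G_1$. Hence $\|\mathbf X_n'-\rho'p\|\le C\theta^6$, with
$$\rho'=1+\theta H[T_1^{(1)}]+\theta^2H\Big[T_1^{(2)}-\int_0^1T_{1-s}G_2T_s\,ds\Big]+O(\theta^3).$$
Take square roots as in (16), and compare with (24). We get $\sqrt{\mathbf P_n}-\sqrt{\mathbf X'_n}=\frac12\theta^2v_n\sqrt p+O(\theta^3)$, where by (7) and Proposition 5
$$v_n=\tfrac1{24}\hat\kappa_4:\mathrm{He}_4(\zeta)-B:\mathrm{He}_2(\zeta)+(B\zeta_n)\cdot\zeta+o(1). \tag{25}$$

In both cases $h_0=O(\theta^2)$, and Proposition 1(i) gives the upper bounds. Hermite tensors of different degrees are orthogonal. So, as for (19), $N^{-1}\sum\int v_n^2p$ tends to $J_1$ in case (a) and to $J_2$ in case (b).

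Along subsequences on which the argument of $\Psi$ has a finite limit, apply (F3) and Proposition 1(iii). When the argument tends to infinity, $h\to\infty$ in probability, and Proposition 1(ii) applies with $A=\emptyset$. □

The proof also identifies the leading term of the log-likelihood ratio, and hence what the best test of a time step measures. In case (a) it is the skewness of the increments. In case (b) it is the combination (25) of their kurtosis, variance and lag-one correlation.

When $\kappa_3\not\equiv0$ and $\theta^{-2}\ll N\ll\theta^{-4}$, the sample is indistinguishable from a Markov chain of order one, although it is asymptotically singular to the homogenized diffusion.

## 9 An Example: the Additive Triad

The additive triad [16,4] is the system
$$\begin{aligned}dx&=\varepsilon^{-1}A_1yz\,dt,\\ dy&=\varepsilon^{-1}A_2xz\,dt-\varepsilon^{-2}\gamma_1y\,dt+\varepsilon^{-1}s_1\,dW_1,\\ dz&=\varepsilon^{-1}A_3xy\,dt-\varepsilon^{-2}\gamma_2z\,dt+\varepsilon^{-1}s_2\,dW_2,\end{aligned}$$
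where $A_1+A_2+A_3=0$ and $\gamma_i,s_i>0$. Put $\bar\gamma=\gamma_1+\gamma_2$. The homogenized diffusion is the OU process $dX=-\gamma X\,dt+\sigma\,dW$, with
$$\gamma=-\frac{A_1}{2\bar\gamma}\Big(\frac{A_2s_2^2}{\gamma_2}+\frac{A_3s_1^2}{\gamma_1}\Big),\qquad\sigma^2=\frac{(A_1s_1s_2)^2}{2\gamma_1\gamma_2\bar\gamma}.$$

**Corollary 2 (Sub-sampling of the Triad)** *Assume $\gamma>0$, and take $\Delta$ and $N$ as in Corollary 1. Let $\mathbf X$ be the law of the OU sample. Then, for every $k\ge1$,*
$$\mathcal D_k=\Psi\Big(\sqrt N\Big(\frac{\varepsilon^2}{2\bar\gamma\Delta}\Big)^k\Big)+o(1),\qquad d_{TV}(\mathbf P,\mathbf X)=\Psi\Big(\sqrt{NJ}\,\frac{\varepsilon^2}{\Delta}\Big)+o(1),$$
*where*
$$J=\frac32\Big(\frac1{\gamma_1}+\frac1{\gamma_2}+\frac1{\bar\gamma}\Big)^2+\frac3{4\bar\gamma^2}.$$

*Proof.* The coupling is unbounded in $x$, so we localize. Let $R=\varepsilon^{-\delta}$ with $0<\delta<\min(\alpha/2,1/6)$. In the two fast equations, replace $x$ by $R\varrho(x/R)$, where $\varrho\in C_b^\infty$ is the identity on $[-1,1]$.

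Since $\sqrt\Delta R\to0$, the rescaled modified systems are bounded and flat. Their coefficients $a,B,\kappa_3,\kappa_4$ are constant, so Proposition 3 is not needed, and the proofs of Theorems 1 and 2 apply. The reflection $y\mapsto-y$ preserves $L_0$ and reverses the sign of $L_1$. By (8), $G_1=0$.

To compute the constants, write $f=c\,YZ$, where $Y$ and $Z$ are the fast variables scaled to unit variance. Then $\mathcal Rf=\mathcal R^*f=f/\bar\gamma$, so that $a=2c^2/\bar\gamma$ and $B=1/(2\bar\gamma)$. Expanding $f^2=c^2(1+\mathrm{He}_2(Y))(1+\mathrm{He}_2(Z))$ in eigenfunctions of $L_0$ gives
$$\langle f^2\mathcal Rf^2\rangle=c^4\big(\gamma_1^{-1}+\gamma_2^{-1}+2\bar\gamma^{-1}\big).$$
By (3), $\hat\kappa_4=6(\gamma_1^{-1}+\gamma_2^{-1}+\bar\gamma^{-1})$. Hence $J_2=J$.

It remains to remove the modification. The two systems coincide until they leave the set $\{|x|\le R,\ y^2+z^2\le R^2\}$. Fix an integer $j$, and let $u=(1+x^2)^j$. On this set, for small $\varepsilon$,
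$$\mathcal L(y^2+z^2)^j\le C\varepsilon^{-2},\qquad|K_1u|+|K_2u|+|L_1K_2u|\le CR^6u .$$
Since $\varepsilon R^6\to0$ and $G_0u\le C-cu$, the function $\tilde u=u+\varepsilon K_1u+\varepsilon^2K_2u$ satisfies there
$$u/2\le\tilde u\le2u,\qquad\mathcal L\tilde u=G_0u+\varepsilon L_1K_2u\le C .$$
By optional stopping, the probability of an exit before time $N\Delta$ is at most $C\varepsilon^{-2-\eta}R^{-2j}$. This tends to zero if $j$ is large. The same argument with $u$ applies to the OU process. So the modification changes both $\mathbf P$ and $\mathbf X$ by $o(1)$ in variation. □

The simulations of [4] use $\gamma_1=\gamma_2=1$, for which $J=153/16$. The variance and the lag-one correlation contribute only $3/16$ to this value, and the rest comes from the kurtosis. A Gaussian analysis thus predicts the correct threshold for the triad, but accounts for about two percent of the constant.

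## 10 Conclusions and Further Research

We have determined how well a sub-sampled fast–slow diffusion can be imitated by a model with a given amount of memory. The answer for $k$ lags depends on the single number $NI_k(\varepsilon^2/\Delta)^{2k}$. The upper bound comes from a recursion in which the filter forgets its past by a factor $\varepsilon^2/\Delta$ at each observation. The lower bound holds against every Markov chain of order $k$. For the homogenized diffusion the threshold depends on a third cumulant, and for the triad it agrees with the efficiency condition found in [4] for a Gaussian example.

Several questions remain open. When $I_k=0$ we have not identified the exact threshold. Our constants are not uniform in $k$, so the regime where $\Delta/\varepsilon^2$ stays bounded and $k$ grows is not covered. We have not constructed an estimator of $I_k(\varepsilon^2/\Delta)^{2k}$, which would turn (18) into a fully data-driven rule. Finally, the proofs need noise in the fast equation. For deterministic chaos, a statement in total variation would have to include some observation noise.

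## 11 Appendix: Proof of Lemma 2

By (4), starting points with $|y|>R$ contribute at most $e^{-ct_*}+C/V(y)$ to the norm. For $|y|\le R$, the Cauchy–Schwarz inequality and (4) bound the weighted distance by $C_R$ times the square root of the unweighted one. So it suffices to bound the unweighted distance for starting points with $|y|\le R$, where $R$ is fixed.

Use the variable $\xi=(x'-x)/\theta$, and measure time in units of $\theta^2$. As $\theta\to0$, the coefficients of the system approach, locally with all derivatives, those of the *frozen system*
$$d\xi_t=f(x,y_t)\,dt,\qquad dy_t=g(x,y_t)\,dt+s(x,y_t)\,dW_t,\qquad\xi_0=0. \tag{26}$$
The closure $\mathcal F$ of the set of all frozen systems is compact for this convergence. Its members satisfy (H1) and (H2), and their fast variables are exponentially ergodic in variation, with uniform constants. Let $F_t$ be the law of $(\xi_t,y_t)$. All limits as $t\to\infty$ below are uniform over $\mathcal F$ and over $|y_0|\le R$.

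We use the following theorem of Alexandrova, Bogachev and Pilipenko [1]; see also [7, Section 9.6].

*Let random vectors $Y_j$ in $\mathbb R^n$ converge to $Y$ in the Sobolev space $\mathbb D^{1,q}$ of Wiener space, with $q>n$. If the Malliavin matrix of $Y$ is invertible on an event $\Omega$, then $P(\Omega,\,Y_j\in\cdot)\to P(\Omega,\,Y\in\cdot)$ in variation.*

This theorem applies to solutions of SDEs whose starting points, final times and coefficients converge, the coefficients locally with all derivatives, provided the limit does not explode. To apply it, rescale time, lift the torus if there is one, and cut off the coefficients outside a ball whose radius then tends to infinity.

*Step 1: non-degeneracy.* Let $\Omega_t$ be the event that the columns of the matrices $\nabla_yf(y_u)$, $u\le t$, span $\mathbb R^d$. Let $\mathcal J_u$ be the Jacobian of $y_0\mapsto y_u$, and put $C_u=\int_0^u\nabla_yf(y_w)\mathcal J_w\,dw$.

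A vector $(v,v')$ lies in the kernel of the reduced Malliavin matrix of (26) if and only if
$$(v'^T-v^TC_u)\,\mathcal J_u^{-1}s(y_u)=0\quad\text{for all }u\le t.$$
This means that $v'=0$ and $v^T\nabla_yf(y_u)=0$ for all $u\le t$. So the Malliavin matrix is invertible on $\Omega_t$.

By (H2), no function $v\cdot f$ with $v\ne0$ is constant in $y$. The columns of $\nabla_yf$ at finitely many suitable points therefore span $\mathbb R^d$, and the support theorem gives $P(\Omega_1)>0$. The condition defining $\Omega_1$ is open. By compactness, $P(\Omega_1)\ge c$ for all systems in $\mathcal F$ and all $|y_0|\le1$.

By exponential ergodicity, with probability tending to one, $|y_n|\le1$ for at least $ct$ integers $n<t-1$. Hence $P(\Omega_t)\to1$.

*Step 2: shifts.* Write $F_t^v$ for the translate of $F_t$ by $(v,0)$. There are $c,v_0>0$ such that
$$d_{TV}(F_1,F_1^v)\le1-c\qquad\text{for }|v|\le v_0,\ |y_0|\le1. \tag{27}$$
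Otherwise we could find convergent systems and starting points, with $v\to0$, along which the distance tends to one. By the quoted theorem, both laws would have parts converging in variation to the same nonzero measure, which is a contradiction.

We now use Mineka's argument [17]. Fix $v$ with $|v|\le v_0$, and condition on $y_t$ and on the $y_n$ at integer times. The increments of $\xi$ are then independent, with laws $\lambda_n$.

Let $\lambda_n'=\lambda_n\wedge(\lambda_n*\delta_{-v})$. Then $\lambda_n\ge\frac12(\lambda_n'+\lambda_n'*\delta_v)$. So, with probability $\|\lambda'_n\|$, the $n$-th increment contains an independent summand equal to $0$ or $v$ with equal probabilities. By (27),
$$E\big[\|\lambda_n'\|\mid y_0,\dots,y_{n-1}\big]\ge c\,1_{|y_{n-1}|\le1}.$$
With probability tending to one, there are therefore at least $c't$ such summands.

A symmetric binomial law with $n$ trials changes by at most $Cj/\sqrt n$ in variation under a shift by $j$. Every vector $w$ is of the form $jv$ with $|v|\le v_0$ and $j\le1+|w|/v_0$. Hence, uniformly in $w$,
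$$\|F_t-F_t^w\|\le C(1+|w|)/\sqrt t+o(1). \tag{28}$$

*Step 3: the frozen limit.* Let $\mathcal Z$ be an independent standard Gaussian vector, let $\eta>0$, and put $t'=t-t^{1/4}$. By (28), adding $\eta\sqrt t\,\mathcal Z$ to $\xi_t$ changes $F_t$ by at most $C\eta+o(1)$. After this addition, replacing $\xi_t$ by $\xi_{t'}$ costs $o(1)$, because $E|\xi_t-\xi_{t'}|\le Ct^{1/4}$.

By exponential ergodicity, the law of $(\xi_{t'}+\eta\sqrt t\,\mathcal Z,\ y_t)$ is within $o(1)$ of the product of its first marginal with the invariant law $\mu$. The martingale central limit theorem for $\xi+\chi(y)$ shows that $\xi_{t'}/\sqrt t$ converges in law to $\mathbf N(0,a)$. Because of the Gaussian convolution, the first marginal is then within $o(1)$ of $\mathbf N(0,t(a+\eta^2I))$ in variation. Letting $\eta\to0$, we obtain
$$\|F_t-\mathbf N(0,ta)\otimes\mu\|\to0. \tag{29}$$

*Step 4: return to the coupled system.* Fix $t_*$. Consider any sequence of systems, starting points and times $t\in[t_*,2t_*]$, with $\theta\to0$. Pass to a subsequence along which the frozen systems, the initial fast variables and the times converge.

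By the quoted theorem and Step 1, the upper limit of the distance between $S_{t\theta^2}$ and $F_t$, in the variables $(\xi,y)$, is at most $2P(\Omega_t^c)$. The same theorem applies to the homogenized diffusion in the variable $\xi$, whose limit is a non-degenerate Brownian motion. Since $\|\mu_{x+\theta\xi}-\mu_x\|\le C\theta|\xi|$, the kernel $T_{t\theta^2}M_0$ converges in variation to $\mathbf N(0,ta)\otimes\mu$.

The upper limit of the distance between the two kernels is thus at most
$$2P(\Omega_t^c)+\|F_t-\mathbf N(0,ta)\otimes\mu\|.$$
By Step 1 and (29), this is uniformly small when $t_*$ is large. □
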